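# Faster Convergence for Data Augmentation Loss Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmented loss invariant regularization (DAIR) penalizes the discrepancy between the loss of a sample and the loss of its augmentation. For the square-root variant with logistic loss, Huang et al. (2021) bound the gradient norm after $T$ gradient steps by $\mathcal O(1/\sqrt T)$. Their bound assumes bounded iterates and grows linearly with the regularization strength $\lambda$. In this paper, we obtain the rate $\mathcal O(\sqrt{1+\lambda}/T)$ after $T$ passes over the features, assuming only that the losses stay bounded. The method re-optimizes over the span of past gradients. With no assumption on iterates or losses, we show that $\mathcal O((1+\lambda)^{1/3}\varepsilon^{-31/27})$ passes suffice to find an $\varepsilon$-stationary point. Both bounds improve on $\varepsilon^{-5/3}$, the best possible order for black-box first-order methods on highly smooth nonconvex functions. For $\lambda$ bounded away from zero, we also construct datasets on which every deterministic method needs $\Omega((1+\lambda)^{1/3}/\varepsilon)$ passes. Hence the $1/T$ rate under bounded losses and the cube-root dependence on $\lambda$ are each optimal. Finally, we determine the exact worst-case order of gradient descent with a constant step size.

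## 1 Introduction

Classifiers trained by empirical risk minimization often rely on features that change between training and deployment. One remedy is to pair each sample with an augmented copy and ask the model to treat the two alike. Huang et al. (2021) proposed DAIR, which imposes this requirement on the two loss values and therefore applies even when augmentation changes the label. Their preferred penalty, DAIR-SQ, is the squared difference of the square roots of the losses. It makes even logistic regression nonconvex. For features of norm at most $\mathcal D_x$ and parameters of norm at most $\mathcal D_\theta$, their Theorem 4 states that $T$ steps of gradient descent reach

$$
\|\nabla f\|=\mathcal O\left(\frac{(1+\lambda\sqrt{\mathcal D_x\mathcal D_\theta})\,\mathcal D_x^2}{\sqrt T}\right). \tag{1}
$$

We know of no sharper analysis of this objective, so we also compare with general results.

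**Nonconvex acceleration** improves on the $\varepsilon^{-2}$ gradient evaluations used by gradient descent. When the first and third derivatives are Lipschitz, Carmon et al. (2017) need $\mathcal O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations. Extending Carmon et al. (2021), Zhou (2026) proved that the exponent $5/3$ is optimal for deterministic methods that see values and gradients, at every finite smoothness order from three on. Separately, boundedness assumptions can often be removed when the function value controls the curvature (Cao et al., 2025).

**Subspace methods** exploit the fact that a linear model can be optimized over a few stored directions without reading the features again (Narkiss and Zibulevsky, 2005; Shea and Schmidt, 2024). Bounded features also limit the total curvature over orthogonal directions. Liu et al. (2023) use this to obtain a cube-root dependence on the Hessian trace for quadratics, and $\widetilde{\mathcal O}(\varepsilon^{-5/3})$ for nonconvex functions whose Hessians are Lipschitz and have bounded nuclear norm. Karmarkar et al. (2025) use a Frobenius-norm budget to save matrix-vector products in convex-concave games. These two works are the closest to ours in technique.

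In this paper, we develop such a budget for DAIR-SQ, whose curvature is unbounded and can move from one sample to another during training. We also prove that its negative curvature can be exploited at a scale independent of $\lambda$. Our lower bound is built from actual DAIR-SQ training pairs. Section 2 states the results, and Appendix A proves them.

## 2 Convergence of DAIR-SQ

Consider $n$ pairs of an original sample $(\mathbf x,y)$ and an augmented sample $(\widetilde{\mathbf x},\widetilde y)$. The features lie in $\mathbb R^d$ and have norm at most $\mathcal D_x$. The labels lie in $\{\pm1\}$ and may differ within a pair. Let $\widehat{\mathbb E}$ denote the average over pairs, and put

$$
u=-y\mathbf x,\qquad v=-\widetilde y\,\widetilde{\mathbf x},\qquad \ell(t)=\log(1+e^t),\qquad s=\sqrt\ell .
$$

For $\lambda\ge0$, the objective is

$$
f(\theta)=\widehat{\mathbb E}\,\phi(u^\top\theta,v^\top\theta),\qquad
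\phi(a,b)=\frac{\ell(a)+\ell(b)}2+\lambda\big(s(a)-s(b)\big)^2. \tag{DAIR-SQ}
$$

Write $r(\theta)=s(u^\top\theta)-s(v^\top\theta)$ for the residual of a pair. Then $f\ge\lambda\widehat{\mathbb E}r^2$ and $f(0)=\log2$. All our algorithms start at zero.

**Definition 1 (Passes and stationarity).** A *pass* at a point $\theta$ returns $\nabla f(\theta)$ and the $2n$ *scores* $u^\top\theta,v^\top\theta$. For $\varepsilon\in(0,1]$, a point is *$\varepsilon$-stationary* if $\|\nabla f(\theta)\|\le\varepsilon\mathcal D_x$.

A step of gradient descent is one pass, since the scores are computed on the way to the gradient. Our main result follows.

**Theorem 2.** *Let $\Lambda=1+\lambda+\lambda^{3/4}\varepsilon^{-1/4}$. The constants in (a) and (b) are absolute.*

*(a) On every dataset, Algorithm 1 below returns an $\varepsilon$-stationary point after $\mathcal O(\sqrt\Lambda/\varepsilon)$ passes. If the individual losses $\ell(u^\top\theta),\ell(v^\top\theta)$ are at most $B$ at its iterates, it stops after at most*

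$$
\frac{2\sqrt{1+\lambda+\lambda\sqrt B}}{\varepsilon}
$$

*complete iterations, each of which uses two passes.*

*(b) There is a deterministic algorithm that, on every dataset, returns an $\varepsilon$-stationary point after $\mathcal O(\Lambda^{1/3}\varepsilon^{-10/9})$ passes.*

*(c) For every $\lambda_0>0$ there are $c,B>0$ with the following property. Let $\lambda\ge\lambda_0$ and $\varepsilon\le c$. Every deterministic algorithm that accesses the data through passes needs at least*

$$
\frac{c\,(1+\lambda)^{1/3}}{\varepsilon}
$$

*passes to return an $\varepsilon$-stationary point on some dataset. On that dataset, the losses at the iterates of Algorithm 1 are at most $B$.*

Under the hypothesis of (1), we may take $B=1+\mathcal D_x\mathcal D_\theta$. With $\varepsilon$ chosen accordingly, part (a) gives, within $T$ iterations,

$$
\|\nabla f\|\le\frac{2\mathcal D_x\sqrt{1+\lambda+\lambda\sqrt{1+\mathcal D_x\mathcal D_\theta}}}{T}.
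$$

By part (c), the order $1/T$ cannot be improved under the bounded-loss hypothesis of (a).

Without any boundedness hypothesis, the worst-case number of passes for $\lambda\ge\lambda_0$ lies between

$$
\Omega\big((1+\lambda)^{1/3}\varepsilon^{-1}\big)\qquad\text{and}\qquad
\mathcal O\big((1+\lambda)^{1/3}\varepsilon^{-31/27}\big). \tag{2}
$$

Indeed, if $\Lambda\le2(1+\lambda)$, the upper bound follows from (b). Otherwise $\Lambda\le2\lambda^{3/4}\varepsilon^{-1/4}$. The smaller of the bounds in (a) and (b) is at most their geometric mean with weights $2/3$ and $1/3$, which is $\Lambda^{4/9}\varepsilon^{-28/27}=\mathcal O(\lambda^{1/3}\varepsilon^{-31/27})$.

In particular, at each sufficiently small fixed accuracy, the optimal number of passes is $\Theta(\lambda^{1/3})$ as $\lambda\to\infty$. The number given by (1) is of order $\lambda^2$. Table 1 collects the bounds.

| Method | Passes | Extra assumption |
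|---|---|---|
| Gradient descent (Huang et al., 2021) | $\mathcal O((1+\lambda\sqrt{\mathcal D_x\mathcal D_\theta})^2\mathcal D_x^2\,\varepsilon^{-2})$ | bounded iterates |
| Acceleration (Carmon et al., 2017) | $\widetilde{\mathcal O}(\varepsilon^{-5/3})$, other parameters fixed | Lipschitz derivatives |
| Gradient descent (Theorem 4) | $\Theta((1+\lambda)\,\varepsilon^{-2})$ | none |
| Theorem 2(a) | $\mathcal O((1+\lambda+\lambda\sqrt B)^{1/2}\,\varepsilon^{-1})$ | bounded losses |
| Theorem 2(a) | $\mathcal O(\sqrt{1+\lambda}\,\varepsilon^{-1}+\lambda^{3/8}\varepsilon^{-9/8})$ | none |
| Theorem 2(a, b) | $\mathcal O((1+\lambda)^{1/3}\varepsilon^{-31/27})$ | none |
| Lower bound, Theorem 2(c) | $\Omega((1+\lambda)^{1/3}\varepsilon^{-1})$ | $\lambda\ge\lambda_0$ |

*Table 1: Passes needed to find an $\varepsilon$-stationary point.*

Rescaling the features and $\theta$ in opposite directions preserves Definition 1. We therefore state the lemmas and algorithms for $\mathcal D_x=1$.

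### 2.1 How fast is gradient descent?

The factor $\sqrt{\mathcal D_x\mathcal D_\theta}$ in (1) comes from bounding the Hessian on a whole ball. The following inequality needs only the residuals at the starting point of a step.

**Lemma 3.** *For every $\theta$, every unit vector $q$ and every $t\in\mathbb R$,*

$$
f(\theta+tq)\le f(\theta)+t\langle\nabla f(\theta),q\rangle+\frac{t^2}{2}L(\theta,q),
$$

*where*

$$
L(\theta,q)=\widehat{\mathbb E}\Big[\Big(\tfrac18+\lambda+\tfrac\lambda2|r(\theta)|\Big)\big((u^\top q)^2+(v^\top q)^2\big)\Big].
$$

*If $f(\theta)\le\log2$, then $L(\theta,q)\le L_0:=3(1+\lambda)$.*

The proof is in Appendix A.1. The lemma yields the exact order for the algorithm analyzed in (1).

**Theorem 4.** *Gradient descent from zero with step size $1/(3(1+\lambda)\mathcal D_x^2)$ satisfies*

$$
\min_{0\le t\le T}\|\nabla f(\theta_t)\|\le3\mathcal D_x\min\Big\{1,\sqrt{(1+\lambda)/T}\Big\}.
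$$

*Conversely, for every $\lambda\ge0$, every $T\ge1$ and every constant step size, there is a one-dimensional dataset on which the left side is at least an absolute positive constant times the right side.*

The proof is in Appendix A.2. Small steps are slow, and large steps can be trapped in a cycle of length two.

### 2.2 Why do stored gradients help?

A single direction can have curvature of order $1+\lambda$. However, all orthogonal directions together have little more, even when their curvatures are measured at different points.

**Lemma 5.** *For orthonormal $q_1,\dots,q_T$ and arbitrary $\theta_1,\dots,\theta_T$,*

$$
\sum_tL(\theta_t,q_t)\le\tfrac14+2\lambda+\lambda\widehat{\mathbb E}\max_t|r(\theta_t)|. \tag{3}
$$

*Suppose further that each $\theta_t$ is within distance $1$ of a vertex of one polygonal path, whose length is at most $312/\varepsilon$ and whose vertices satisfy $f\le\log2$. Then the right side is $\mathcal O(\Lambda)$.*

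To use this budget, we make each new gradient nearly orthogonal to all earlier ones. Let $P_V$ denote the orthogonal projection onto a subspace $V$.

> **Algorithm 1: Gradient descent with subspace correction**
>
> Start with $\theta=0$ and $V=\{0\}$. Repeat:
>
> 1. Compute $g=\nabla f(\theta)$. If $\|g\|\le\varepsilon$, return $\theta$.
> 2. Write $g-P_Vg=\gamma q$ with $\gamma>0$ and $\|q\|=1$. Store the scores of $q$, and add $q$ to $V$.
> 3. Set $\theta\leftarrow\theta-\gamma q/L(\theta,q)$.
> 4. While $\|P_V\nabla f(\theta)\|>\varepsilon/2$, set $\theta\leftarrow\theta-P_V\nabla f(\theta)/L_0$.

The *iterates* are the points used in line 1. Lines 1 and 2 take one pass each. Lines 3 and 4 take none, because the stored scores determine $f$ on $V$. Lemma 5 and Theorem 2(a) are proved in Appendix A.3.

The corrections do cost arithmetic. Each step in line 4 lowers $f$ by at least $\varepsilon^2/(8L_0)$ and takes $\mathcal O(n\dim V)$ operations. Since $\dim V\le\min\{T,d,2n\}$, a run of $T$ iterations takes

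$$
\mathcal O\big(Tnd+(1+\lambda)\varepsilon^{-2}\,n\min\{T,d\}\big)
$$

operations on dense data. This never exceeds the order $(1+\lambda)\varepsilon^{-2}nd$ given by Theorem 4, and the passes dominate when $d\ge(1+\lambda)\varepsilon^{-2}$.

### 2.3 What is the right dependence on $\lambda$?

A large $\lambda$ creates large positive curvature. Along a direction of negative curvature, however, the objective is smooth with constants that do not involve $\lambda$. As a result, four function values either give descent or certify approximate convexity.

**Lemma 6.** *There is an absolute constant $M\ge1$ such that the following holds for all $\lambda\ge0$ and $0<\tau\le M^{-1/3}$. Let $f(\theta),f(\theta')\le\log2$ and $0<\|\theta'-\theta\|\le\tau/6$, and put $e=(\theta'-\theta)/\|\theta'-\theta\|$. If*

$$
f(\theta+te)\ge f(\theta)-M\tau^4/5\qquad\text{for all }t\in\{\pm\tau,\pm\tau/2\},
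$$

*then*

$$
f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle-\frac{M\tau^2}{2}\|\theta'-\theta\|^2.
$$

The proof is in Appendix A.4. Appendix A.5 combines Lemmas 5 and 6 to prove Theorem 2(b).

For the lower bound, in Appendix A.6, we arrange about $1/\varepsilon$ nonconvex terms along a chain. Consecutive terms are joined by about $(1+\lambda)^{1/3}$ consistency penalties. Each pass reveals one new coordinate, and the gradient stays large until the last terms are reached.

## 3 Conclusion

We improved the convergence guarantee for logistic DAIR-SQ from $1/\sqrt T$ to $1/T$, under a weaker boundedness hypothesis for which this order is optimal. Without that hypothesis, the optimal number of passes at a small fixed accuracy grows as $\lambda^{1/3}$, whereas gradient descent with a constant step size needs order $\lambda$.

The joint dependence on $\lambda$ and $\varepsilon$ remains open. The two sides of (2) differ by $\varepsilon^{-4/27}$. Theorem 2 reduces this gap to $\varepsilon^{-1/8}$ for fixed $\lambda$, and to $\varepsilon^{-1/9}$ for $\lambda\ge1/\varepsilon$.

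## 4 Limitations & Broader Impact

Like (1), our results concern stationarity for linear binary classifiers in exact arithmetic. They give no guarantee on global optimality or test performance, and we report no experiments.

Our faster algorithms use $\mathcal O((n+d)T)$ extra memory. They also use the individual scores, which is why black-box lower bounds do not apply to them. Fewer passes mean less running time mainly when the dimension is large.

The lower bound uses a dimension that grows with $\lambda$ and $1/\varepsilon$. It does not cover randomized methods or access to the features beyond Definition 1.

# Appendix

We prove the descent inequality (A.1), the rate of gradient descent (A.2), the guarantee for Algorithm 1 (A.3), the convexity test (A.4), the cube-root upper bound (A.5) and the lower bound (A.6).

## A Proofs

Write $\sigma=\ell'$ for the sigmoid. The letter $C$ denotes a positive constant that may change from line to line. It is absolute except in A.6, where it may depend on $\lambda_0$.

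### A.1 Proof of the descent inequality (Lemma 3)

Put $w=\sigma/\ell$. Since $\sigma\le\ell\le\sigma/(1-\sigma)$, we have $1-\sigma\le w\le1$. Differentiation gives

$$
(s')^2=\frac{\sigma w}4,\qquad \frac{s''}{s'}=1-\sigma-\frac w2,\qquad \sigma'=\sigma(1-\sigma),\qquad w'=w(1-\sigma-w).
$$

By induction, each $s^{(k)}/s'$ is a polynomial in $(\sigma,w)\in[0,1]^2$. Therefore

$$
0<s'\le\tfrac12,\qquad |s''|\le\tfrac14,\qquad |s^{(k)}|\le Cs'\quad(1\le k\le5). \tag{4}
$$

Fix a pair. Let $\alpha=u^\top q$ and $\beta=v^\top q$, and write $r(t)$ for $r(\theta+tq)$. By (4),

$$
(r(t)-r(0))^2\le\frac{t^2}2(\alpha^2+\beta^2),\qquad
|r(t)-r(0)-tr'(0)|\le\frac{t^2}8(\alpha^2+\beta^2).
$$

Expanding the square gives

$$
r(t)^2\le r(0)^2+2t\,r(0)r'(0)+\frac{t^2}2\Big(1+\frac{|r(0)|}2\Big)(\alpha^2+\beta^2).
$$

Since $\ell''\le1/4$, the average of the two losses exceeds its tangent by at most $t^2(\alpha^2+\beta^2)/16$. Averaging over pairs proves the inequality.

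If $f(\theta)\le\log2$, then $\lambda\widehat{\mathbb E}|r|\le\sqrt{\lambda f(\theta)}\le\sqrt\lambda$. Hence $L(\theta,q)\le\frac14+2\lambda+\sqrt\lambda\le L_0$. ∎

### A.2 Proof of the rate of gradient descent (Theorem 4)

Take $\mathcal D_x=1$. By Lemma 3 and induction,

$$
f(\theta_{t+1})\le f(\theta_t)-\|\nabla f(\theta_t)\|^2/(2L_0).
$$

Summing gives $\min_t\|\nabla f(\theta_t)\|^2\le2L_0\log2/T$. Also $\|\nabla f(0)\|\le1/2$. This proves the upper bound.

For the converse, define $\chi(x)=\phi(x,-x)$. Then

$$
\chi'(x)=\tfrac12\tanh(x/2)+\lambda\cdot2\big(s(x)-s(-x)\big)\big(s'(x)+s'(-x)\big).
$$

The coefficients of $1$ and of $\lambda$ are both smooth and odd. Each has positive slope at zero, is positive on $(0,\infty)$, and has a finite positive limit at $+\infty$. Thus $\chi''(0)=\Theta(1+\lambda)$, and for an absolute $c_0\in(0,1]$,

$$
c_0(1+\lambda)\min\{x,1\}\le\chi'(x)\le C(1+\lambda)\qquad(x\ge0). \tag{5}
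$$

We record one more estimate for use in A.6. Near zero, each coefficient is increasing and is linear up to a cubic error. On the rest of the positive axis it lies between two positive constants. Taking $C$ large, we get for every $\xi>0$

$$
\inf_{x\ge\xi}\chi'(x)\ge\chi''(0)\,\xi(1-C\xi^2),\qquad
\sup_{x\le\xi}\chi'(x)\le\chi''(0)\,\xi(1+C\xi^2). \tag{6}
$$

Now let $\eta>0$ be the step size.

*Case 1: $\eta\le4/(c_0(1+\lambda))$.* Use the single pair $u=v=-\gamma$, where $\gamma=\min\{1,\sqrt{2/(\eta T)}\}$. Then $f(\theta)=\ell(-\gamma\theta)$, and $0\le\gamma\theta_t\le t\eta\gamma^2/2\le1$ for $t\le T$. Hence $|f'(\theta_t)|\ge\gamma\sigma(-1)$, which is at least of the required order.

*Case 2: $\eta>4/(c_0(1+\lambda))$.* Use the two pairs $(-c_0,-c_0)$ and $(\beta,-\beta)$ with $\beta\in[0,1]$, so that

$$
f(\theta)=\tfrac12\ell(-c_0\theta)+\tfrac12\chi(\beta\theta).
$$

For every $\beta$ we have $f'(0)=-c_0/4$ and $\theta_1=\eta c_0/4>1/(1+\lambda)$. At $\beta=0$, $f'(\theta_1)<0$. At $\beta=1$, (5) gives $f'(\theta_1)\ge-c_0/4+c_0/2$. By continuity, some $\beta$ gives $f'(\theta_1)=c_0/4$. For this $\beta$ we have $\theta_2=0$, so $|f'(\theta_t)|=c_0/4$ for all $t$. ∎

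### A.3 Proof of convergence of Algorithm 1 (Lemma 5 and Theorem 2(a))

*Proof of Lemma 5.* Replace $|r(\theta_t)|$ by its maximum over $t$, and apply Bessel's inequality to $u$ and $v$. This gives (3).

For the second claim, assume $\lambda>0$ and let $R=(\lambda\varepsilon)^{-1/2}$. Mark the first vertex of the path. Moving along the path, mark a vertex whenever it is farther than $R$ from the last marked one. This marks $J\le1+312/(\varepsilon R)$ vertices $c_1,\dots,c_J$, and every $\theta_t$ is within $R+1$ of one of them.

Since $|s(a)-s(b)|\le\sqrt{|\ell(a)-\ell(b)|}\le\sqrt{|a-b|}$,

$$
\widehat{\mathbb E}\max_t|r(\theta_t)|
\le\Big(\sum_{j}\widehat{\mathbb E}\,r(c_j)^2\Big)^{1/2}+2\sqrt{R+1}
\le\sqrt{J/\lambda}+2\sqrt{R+1}.
$$

After multiplication by $\lambda$, this is $\mathcal O(\sqrt\lambda+\lambda+\lambda^{3/4}\varepsilon^{-1/4})=\mathcal O(\Lambda)$. ∎

*Proof of Theorem 2(a).* Suppose $T$ iterations are completed. Let $\theta_t,\gamma_t,q_t$ be the quantities in lines 1 and 2, and put $\mathcal L_t=L(\theta_t,q_t)$. The $q_t$ are orthonormal. In line 1 we have $\|g\|>\varepsilon$ and $\|P_Vg\|\le\varepsilon/2$, so $\gamma_t\ge\sqrt3\,\varepsilon/2$. In particular, $q_t$ has a nonzero score and $\mathcal L_t>0$.

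By Lemma 3, line 3 lowers $f$ by at least $\gamma_t^2/(2\mathcal L_t)$. Each step in line 4 lowers $f$ by at least $\|P_V\nabla f\|^2/(2L_0)$, so that loop terminates. Since $f\ge0$, the Cauchy–Schwarz inequality gives

$$
\frac{\sqrt3}2\,\varepsilon T\le\sum_t\gamma_t
\le\Big(\sum_t\frac{\gamma_t^2}{\mathcal L_t}\Big)^{1/2}\Big(\sum_t\mathcal L_t\Big)^{1/2}
\le\Big(2\log2\sum_t\mathcal L_t\Big)^{1/2}.
$$

If the losses are at most $B$, then $|r(\theta_t)|\le\sqrt B$. By (3), $\sum_t\mathcal L_t\le2(1+\lambda+\lambda\sqrt B)$. The stated bound follows because $(16/3)\log2<4$.

In general, every move in lines 3 and 4 lowers $f$ by at least $\varepsilon/4$ times its length. The whole path therefore has length at most $4/\varepsilon$, and Lemma 5 gives $\sum_t\mathcal L_t=\mathcal O(\Lambda)$. ∎

### A.4 Proof of the convexity test (Lemma 6)

Let $p(t)=f(\theta+te)$. For one pair, let $a,b$ be the scores at $\theta+te$, and let $\alpha=u^\top e$ and $\beta=v^\top e$. The derivatives of its residual along the line are

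$$
r^{(k)}=s^{(k)}(a)(\alpha^k-\beta^k)+\big(s^{(k)}(a)-s^{(k)}(b)\big)\beta^k.
$$

Integrating $|s^{(k+1)}|\le Cs'$ between $a$ and $b$ gives $|s^{(k)}(a)-s^{(k)}(b)|\le C|r|$ for $1\le k\le4$. The case $k=1$ then gives $s'(a)|\alpha-\beta|\le|r'|+C|r|$. Since $|\alpha^k-\beta^k|\le k|\alpha-\beta|$, we obtain

$$
|r^{(k)}|\le C(|r|+|r'|)\qquad(1\le k\le4).
$$

In particular, $(r^2)''\ge(r')^2-Cr^2$. Put $E(t)=\lambda\widehat{\mathbb E}[r^2+(r')^2]$. The loss $\ell$ is convex with bounded fourth derivative, and $\lambda\widehat{\mathbb E}r^2\le p$. Hence

$$
p''\ge E-Cp,\qquad |E'|\le CE,\qquad |p^{(4)}|\le C(1+E). \tag{7}
$$

Let $l=\|\theta'-\theta\|$ and $\bar p=\max_{[0,l]}p$. On this interval $p''\ge-C\bar p$, so $\bar p\le\log2+C\bar p\,l^2/8$. Since $l\le M^{-1/3}$, a large $M$ ensures $\bar p\le2$.

It suffices to prove $p''(t_0)\ge-M\tau^2$ for each $t_0\in[0,l]$, and we may assume $p''(t_0)<0$. By (7), $E(t_0)\le C$. Grönwall's inequality then gives $E\le C$ on $[-1,1]$. Thus $|p^{(4)}|\le M$ on $[-1,1]$ if $M$ is large.

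Write the cubic Taylor polynomial of $p$ at zero as

$$
p(0)+a_1(t/\tau)+a_2(t/\tau)^2+a_3(t/\tau)^3,
$$

and put $\zeta=M\tau^4(\frac15+\frac1{24})$. At the four test points this polynomial is at least $p(0)-\zeta$. Hence

$$
|a_1+a_3|\le a_2+\zeta,\qquad |a_1+a_3/4|\le a_2/2+2\zeta,
$$

and so $|a_3|\le2a_2+4\zeta$. Since $t_0\le\tau/6$,

$$
p''(t_0)\ge\frac{2a_2-|a_3|}{\tau^2}-\frac{Mt_0^2}2\ge-\Big(\frac{29}{30}+\frac1{72}\Big)M\tau^2\ge-M\tau^2. \qquad ∎
$$

### A.5 Proof of the cube-root upper bound (Theorem 2(b))

If $\Lambda\le\varepsilon^{-2/3}$, then $\sqrt\Lambda/\varepsilon\le\Lambda^{1/3}\varepsilon^{-10/9}$ and Algorithm 1 suffices. Assume from now on that $\Lambda>\varepsilon^{-2/3}$.

The algorithm below draws on four earlier ideas:

- Orthogonal search directions give acceleration, as in Nemirovski and Yudin (1983) and Narkiss and Zibulevsky (2005).
- A failure of convexity is turned into descent, as in Carmon et al. (2017).
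- Directions of large curvature are charged to a budget, as in Karmarkar et al. (2025).
- Proximal terms of growing weight are accumulated, as in Allen-Zhu (2018) and Lan et al. (2023).

With $M$ from Lemma 6, set

$$
\tau=(\varepsilon/M)^{1/3},\qquad \rho=M\tau^2,\qquad R=\tau/12,\qquad \Delta=\rho R^2/2.
$$

Thus $\rho R=\varepsilon/12$ and $\Delta=M\tau^4/288$. Let $J\ge0$ be the least integer with $\bar L:=4^J\rho\ge\Lambda^{2/3}\varepsilon^{10/9}$. Our assumption on $\Lambda$ gives $\bar L=\Theta(\Lambda^{2/3}\varepsilon^{10/9})$. Finally, let $\eta=16^{-J-2}\rho R$.

> **Algorithm 2: Subspace correction with proximal stages**
>
> Start with $V=\{0\}$ and center $c=0$. The subspace $V$ is never reset.
>
> A *round* starts at $\theta=c$ and runs stages $k=0,\dots,J$. Stage $k$ sets $c_k=\theta$ and
> $$F_k=f+\sum_{i=0}^k\frac{4^i\rho}2\|\cdot-c_i\|^2.$$
> It then repeats the following until it has made $N_k=16\cdot2^{J-k}$ light iterations.
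>
> 1. While $\|P_V\nabla F_k(\theta)\|>\eta$, set $\theta\leftarrow\theta-P_V\nabla F_k(\theta)/(L_0+2\bar L)$.
> 2. Compute $g=\nabla f(\theta)$. If $\|g\|\le\varepsilon$, return $\theta$. Write $g-P_Vg=\gamma q$ with $\gamma\ge0$ and $\|q\|=1$, taking $q=0$ if $\gamma=0$. Store the scores of $q$, and add $q$ to $V$.
> 3. If $L(\theta,q)\le\bar L$, call the iteration *light* and set $\theta\leftarrow\theta-\gamma q/(3\bar L)$. Otherwise call it *heavy*.
>
> The *visited points* of a round are $c$ and the values of $\theta$ after lines 1 and 3. As soon as a visited point satisfies $f\le f(c)-\Delta$, start a new round with that point as center.
>
> If all stages finish, examine the *test points* $\theta+t(\theta'-\theta)/\|\theta'-\theta\|$, for distinct visited $\theta,\theta'$ and $t\in\{\pm\tau,\pm\tau/2\}$. Start a new round from one that satisfies $f\le f(c)-\Delta$.

All visited points and test points lie in $V$, so only line 2 uses passes.

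**Step 1: Descent.** The proximal terms have total curvature at most $4\bar L/3$. By Lemma 3, each step in line 1 lowers $F_k$ by at least $\eta^2/(2L_0+4\bar L)$, so this loop terminates. A light step lowers $F_k$ by at least $\gamma^2/(6\bar L)$. Starting a new stage does not change the current objective value. Hence, throughout a round,

$$
f(\theta)+\frac\rho2\|\theta-c\|^2\le f(c)\le\log2. \tag{8}
$$

By induction, this also justifies the use of $L_0$. It further shows that every visited point that does not end the round is within distance $R$ of $c$.

**Step 2: A suitable test point exists.** Suppose that all stages finish and that every test point has $f>f(c)-\Delta$. Visited points are within $2R=\tau/6$ of each other, so Lemma 6 applies to each pair of them. The proximal terms have curvature at least $\rho$. Therefore

$$
F_k(\theta')\ge F_k(\theta)+\langle\nabla F_k(\theta),\theta'-\theta\rangle \tag{9}
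$$

for all $k$ and all visited $\theta,\theta'$.

Fix any point $\theta'$ visited in stage $J$, and put $D_k=\|\theta'-c_k\|$. We claim that

$$
D_k\le8^{-k}R\qquad(0\le k\le J). \tag{10}
$$

This holds for $k=0$. Fix $k<J$ and write $N=N_k$. Let $\theta_t,\gamma_t,q_t$ be the quantities in line 2 at the $t$-th light iteration of stage $k$, and put $\theta_{N+1}=c_{k+1}$. Define

$$
e_t=F_k(\theta_t)-F_k(\theta')-2\eta R,\qquad p_t=|\langle q_t,\theta'-c_k\rangle|.
$$

The gradient $\nabla F_k(\theta_t)$ is $\gamma_tq_t$ plus a vector of norm at most $\eta$. Moreover, $q_t$ is orthogonal to $\theta_t$ and to $c_k$. By (9), Step 1 and Bessel's inequality,

$$
e_t\le\gamma_tp_t,\qquad e_{t+1}\le e_t-\frac{\gamma_t^2}{6\bar L},\qquad \sum_{t\le N}p_t^2\le D_k^2.
$$

If $e_{N+1}>0$, then all $e_t$ and $p_t$ are positive, and

$$
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{e_t-e_{t+1}}{e_t^2}\ge\frac1{6\bar Lp_t^2}.
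$$

Summing and using $\sum_tp_t^{-2}\ge N^2/D_k^2$ gives $e_{N+1}\le6\bar LD_k^2/N^2$. This bound is trivial if $e_{N+1}\le0$.

By Step 1, $F_{k+1}(\theta')\le F_J(\theta')\le F_k(c_{k+1})$. Hence

$$
2\cdot4^k\rho D_{k+1}^2\le F_k(c_{k+1})-F_k(\theta')\le\frac{6\cdot4^k\rho}{256}D_k^2+2\eta R.
$$

By the choice of $\eta$, this gives $D_{k+1}^2\le(3D_k^2+64^{-k}R^2)/256$. The claim (10) follows by induction.

Now consider a light step from $\theta$ to $\theta^+$ in stage $J$. Applying (10) to $\theta^+$ gives

$$
\gamma=3\bar L\,|\langle q,\theta^+-c_J\rangle|\le3\rho R.
$$

Applying (10) to $\theta$ gives

$$
\|\nabla f(\theta)\|\le\eta+\gamma+\sum_{i=0}^J4^i\rho\|\theta-c_i\|\le6\rho R=\varepsilon/2.
$$

The algorithm would then have returned $\theta$, which is a contradiction.

**Step 3: Counting passes.** Each completed round lowers $f(c)$ by at least $\Delta$, so there are $\mathcal O(\varepsilon^{-4/3})$ rounds. A round has at most

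$$
32\cdot2^J=32\sqrt{\bar L/\rho}=\mathcal O(\Lambda^{1/3}\varepsilon^{2/9})
$$

light iterations. Their total is $\mathcal O(\Lambda^{1/3}\varepsilon^{-10/9})$.

To count heavy iterations, let $c,c'$ be consecutive centers. If $c'$ is a visited point, then (8) gives

$$
f(c)-f(c')\ge\frac\rho2\max\{R,\|c'-c\|\}^2\ge\frac\varepsilon{24}\|c'-c\|.
$$

If $c'$ is a test point, then $\|c'-c\|\le13R$, and so $f(c)-f(c')\ge\Delta\ge\varepsilon\|c'-c\|/312$.

The path through the centers thus has length at most $312/\varepsilon$. Every gradient in line 2 is computed within distance $R\le1$ of a center. By Lemma 5, every initial part of the run has $\mathcal O(\Lambda/\bar L)=\mathcal O(\Lambda^{1/3}\varepsilon^{-10/9})$ heavy iterations. The algorithm therefore stops within the claimed number of passes. ∎

Since $1/\eta$ is polynomially bounded in $1+\lambda$ and $1/\varepsilon$, the work outside the passes is at most $n+d$ times a polynomial in these two quantities.

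### A.6 Proof of the lower bound (Theorem 2(c))

We use the zero-chain framework of Carmon et al. (2021). Slowing a chain with blocks of auxiliary coordinates also appears in Zhou (2026). Here every term must be a DAIR-SQ loss, so we need a different potential and a different gradient estimate. The estimate is a discrete form of the sliding method of Berestycki and Nirenberg (1991).

In this subsection $x,y,z$ denote real variables. We choose a small $\delta\le1/20$ and then large integers $K,Q,P$, in that order, all depending only on $\lambda_0$. The constants $C$ do not depend on these choices.

**The dataset.** Let $N=\lfloor(1+\lambda)^{1/3}\rfloor$, and let $m\ge2$ be an integer. Put $A=1+1/(2\lambda)$ and define $Z$ by $s(Z)=4A$, so that $15<Z\le C$. Let $\beta=(\log2)/Z$, and set

$$
\Pi(z)=\ell(\beta z)+2\ell(-\beta z),\qquad
G(x,z)=\frac{2\phi(x,z)+\phi(-2x,z)}{\lceil\lambda\rceil},\qquad
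U_0(x,z)=\frac Q{\lceil\lambda\rceil}\,\chi\Big(\frac{x-2z}3\Big).
$$

Put $U_j=G$ for $1\le j\le m$. The coordinates of the parameter are, in order, $z,w_0,\dots,w_{mN}$. Define heights $y_k=w_k$ if $N$ divides $k$, and $y_k=\sqrt N\,w_k$ otherwise. Write $x_j=y_{jN}$, and let

$$
F=mP\,\Pi(z)+\sum_{j=0}^mU_j(x_j,z)+\frac KN\sum_{k=0}^{mN-1}\chi\Big(\frac{y_k-y_{k+1}}{2\sqrt N}\Big).
$$

Recall that $\ell(a)=\phi(a,a)$ and $\chi(a)=\phi(a,-a)$. Thus $F$ is a positive rational combination of terms $\phi(u^\top\theta,v^\top\theta)$ with $\|u\|,\|v\|\le2$. Its total weight $\Gamma$ is at most $m(3P+Q+3+K)$. By repeating pairs, $f=F/\Gamma$ is the DAIR-SQ objective of a finite dataset with $\mathcal D_x=2$.

Completing the square gives

$$
G(x,z)=\omega\Big[2\big(s(x)-S\big)^2+\big(s(-2x)-S\big)^2\Big]+(\text{a function of }z),
$$

where $S=s(z)/A$ and $\omega=(\lambda+\frac12)/\lceil\lambda\rceil\in[\frac12,\frac32]$. Hence

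$$
\partial_xG=4\omega\Big[\big(s(x)-S\big)s'(x)-\big(s(-2x)-S\big)s'(-2x)\Big]. \tag{11}
$$

We have $\partial_xG(0,z)=0$ for every $z$, and $\chi'(0)=0$. Consequently $F$ is a *zero-chain*: at a point supported on the first $t$ coordinates, its gradient is supported on the first $t+1$.

In Steps 1–4 we prove that

$$
x_{m-1}=x_m=0\quad\Longrightarrow\quad\|\nabla F\|>\delta. \tag{12}
$$

Suppose instead that $x_{m-1}=x_m=0$ and $\|\nabla F\|\le\delta$.

**Step 1: Tensions.** Call $y_k-y_{k+1}$ the *drop* of link $k$, and define its *tension* by

$$
\nu_k=\frac K{2N^{3/2}}\,\chi'\Big(\frac{y_k-y_{k+1}}{2\sqrt N}\Big),\qquad \nu_{-1}=\nu_{mN}=0.
$$

The tension has the sign of the drop. A *block* consists of the $N$ links between $x_j$ and $x_{j+1}$.

If $N$ does not divide $k$, then $\partial F/\partial w_k=\sqrt N(\nu_k-\nu_{k-1})$. By the Cauchy–Schwarz inequality, any two tensions in one block differ by at most $\delta$. At the coordinates $w_{jN}$ we have

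$$
|\nu_{jN}-\nu_{jN-1}+\partial_xU_j(x_j,z)|\le\delta. \tag{13}
$$

**Step 2: The $x_j$ are bounded and $z$ is close to $Z$.** If $x\ge C(1+|z|)$ with $C$ large, then $x\ge2$ and $s(x)\ge2S$. Since $2ss'=\sigma$, (11) gives

$$
\partial_xG\ge\omega\big(\sigma(x)-2\sigma(-2x)\big)\ge\tfrac14.
$$

Likewise, $\partial_xG\le\omega(2\sigma(x)-\sigma(-2x))\le-\frac14$ for $x\le-C(1+|z|)$. By (5), the bounds $\pm\frac14$ also hold for $\partial_xU_0$ once $Q\ge1/c_0$.

Let $x_j$ be the largest of $x_0,\dots,x_m$. The block to its right, if any, contains a nonnegative drop, so $\nu_{jN}\ge-\delta$. Similarly $\nu_{jN-1}\le\delta$. By (13), $\partial_xU_j\le3\delta<\frac14$. Treating the smallest value in the same way, we get

$$
\max_j|x_j|\le C(1+|z|).
$$

Direct differentiation gives

$$
|\partial_zG|\le C\big(1+s'(z)\sqrt{1+|x|}\big),\qquad |\partial_x\partial_zG|\le C,\qquad |\partial_zU_0|\le CQ.
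$$

The function $s'(z)\sqrt{1+|z|}$ is bounded on $\mathbb R$, so $|\partial_zG(x_j,z)|\le C$. From $|\partial_zF|\le\delta$ we obtain

$$
|\Pi'(z)|=\beta\,|3\sigma(\beta z)-2|\le CQ/P.
$$

Since $\sigma$ is strictly increasing and $\sigma(\beta Z)=2/3$, a sufficiently large $P$ ensures

$$
|z-Z|\le1,\qquad \sup_x|\partial_xG(x,z)-\partial_xG(x,Z)|\le\delta,\qquad \max_j|x_j|\le X. \tag{14}
$$

Here $X$ depends only on $\lambda_0$, and not on $\delta,K,Q,P$.

**Step 3: A comparison profile.** Let

$$
g(x)=\omega\big[2(s(x)-4)^2+(s(-2x)-4)^2\big],
$$

so that $g'=\partial_xG(\cdot,Z)$. The point $x_+=s^{-1}(4)$ lies in $(0,16)$ and satisfies $g(x_+)\le16\omega$. For $x\le0$ we have $s(x)<1$, and hence $g(x)\ge18\omega$. Also $g'>0$ on $[x_+,\infty)$.

Fix $\delta$ with $6\delta(X+17)<1$, and put $H(x)=g(x)+6\delta x$. Let $x_*$ be the smallest minimizer of $H$ on $[-X-1,\infty)$. The preceding bounds give $0<x_*<16$, so $H'(x_*)=0$.

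Define $W$ on $(-\infty,0]$ by

$$
W'=-\sqrt{2\big(H(W)-H(x_*)\big)},\qquad W(0)=-X-1.
$$

The square root is positive on $[-X-1,x_*)$ and is $\mathcal O(x_*-W)$ near $x_*$. Therefore $W$ is a decreasing bijection from $(-\infty,0]$ onto $[-X-1,x_*)$. It satisfies

$$
W''=g'(W)+6\delta,\qquad |W'|+|W'''|\le C. \tag{15}
$$

**Step 4: Sliding the profile.** Let $\kappa=K\chi''(0)/(4N^3)$. The choice of $N$ gives $\kappa=\Theta(K)$. Put $h=\kappa^{-1/2}$, which is small when $K$ is large.

If the total drop of a block is at least $b>0$, then one of its links has drop at least $b/N$. By (6) and Step 1, all tensions in that block are at least $\kappa b(1-Cb^2)-\delta$. In the same way, if the total drop is at most $b$, all its tensions are at most $\kappa b(1+Cb^2)+\delta$.

Set $t_j=W^{-1}(x_j)$ if $x_j<x_*$, and $t_j=-\infty$ otherwise. Choose $j$ to maximize $t_j-jh$, and write $t=t_j$. Since $x_{m-1}=x_m=0$, the number $t$ is finite and $j\ne m$. Since $W(t)\ge W(0)+1$ and $|W'|\le C$, we have $t+h\le0$ for large $K$. Define

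$$
b_-=W(t-h)-W(t),\qquad b_+=W(t)-W(t+h).
$$

Both lie in $(0,Ch]$. By the choice of $j$, we have $x_j-x_{j+1}\le b_+$, and also $x_{j-1}-x_j\ge b_-$ if $j\ge1$. As $\kappa b_\pm^3\le Ch$, it follows that

$$
\nu_{jN}\le\kappa b_++Ch+\delta,\qquad\text{and}\qquad \nu_{jN-1}\ge\kappa b_--Ch-\delta\quad\text{if }j\ge1.
$$

Suppose $j\ge1$. Taylor's formula and (15) give $\kappa(b_--b_+)\ge g'(x_j)+6\delta-Ch$. Together with (14), this yields

$$
\nu_{jN}-\nu_{jN-1}+\partial_xG(x_j,z)\le-3\delta+Ch.
$$

For large $K$, this contradicts (13).

Suppose $j=0$. Then $x_0<16$ and $z>14$, so (5) gives $\partial_xU_0\le-c_0Q/3$. On the other hand, $\nu_0\le C\sqrt K$. For large $Q$, this again contradicts (13). We have proved (12).

**Step 5: Arbitrary deterministic algorithms.** Take $m=\lfloor c_1/\varepsilon\rfloor$, where $c_1=\delta/(2(3P+Q+3+K))$. For small $\varepsilon$ we have $m\ge2$. Since $\delta/\Gamma\ge\varepsilon\mathcal D_x$, no point with $x_{m-1}=x_m=0$ is $\varepsilon$-stationary.

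Consider an algorithm that makes $T\le(m-1)N$ passes, and regard its output as query number $T+1$. We embed the dataset in dimension $2(mN+2)$, placing the coordinate axes along orthonormal vectors $o_1,o_2,\dots$. After seeing query $t$, choose $o_t$ orthogonal to all queries so far and to all earlier axes. At the end, choose the remaining axes in the same way.

Query $t$ then has nonzero coordinates only along $o_1,\dots,o_{t-1}$. Its scores are determined by these vectors. By the zero-chain property, its gradient is determined by $o_1,\dots,o_t$. All answers are therefore consistent with the final dataset.

The output is supported on the first $T$ coordinates, so it has $x_{m-1}=x_m=0$ and is not $\varepsilon$-stationary. Thus more than $(m-1)N\ge c(1+\lambda)^{1/3}/\varepsilon$ passes are needed.

**Step 6: Bounded losses.** Run Algorithm 1 on this dataset with the same $\varepsilon$. By the zero-chain property, after $t\ge1$ iterations $V$ is the span of the first $t$ axes. The iterate satisfies $\|P_V\nabla F\|\le\delta$.

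Cut the chain at the first coordinate outside $V$, if there is one. All heights from there on are zero. Step 1 holds in each remaining block, including the shortened last one. Step 2 only needs to examine a positive maximum or a negative minimum of the $x_j$. These occur at coordinates in $V$, so (14) holds.

Finally, suppose the argument of $\chi$ on some link has absolute value at least $1$. By (5), its tension has absolute value at least $c_0K/2$, which exceeds $\delta$ for large $K$. All drops in its block then have the same sign, so each has absolute value at most $2X$.

Hence all scores, and therefore all losses, are bounded by a constant that depends only on $\lambda_0$. ∎
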